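# Limits of the Capacitated Submarking-Reachability Problem: Marked Graphs with One Shared Buffer

Claude

*Autonomous unpublished manuscript*

*Abstract*—Submarking reachability in a marked graph is decidable in polynomial time when each edge has its own lower and upper capacity. We study the effect of a single pair of capacities $L,U$ on the total number of tokens on a *set* of edges. For every fixed pair with $3\le L<U$, the problem is Ackermann-complete, even for a live graph with one controlled edge. It is thus as hard as reachability in arbitrary Petri nets. If only one of the two bounds is imposed, and is part of the input, the problem is NP-complete, and it stays in NP when tokens have sizes written in binary. The reason is a structure theorem: under one bound, every reachable marking of an $n$-vertex graph is reached by at most $n(n+4)$ blocks, each a repetition of one elementary diakoptic firing. An example with large token sizes needs $(n-1)^2/9$ blocks, so the quadratic order is optimal.

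## I. Introduction

REACHABILITY in Petri nets is decidable, but no algorithm for it has a primitive recursive running time. Practical analysis therefore relies on subclasses, and it matters how much can be added to a subclass before its advantages are lost.

Marked graphs [2] are among the best understood subclasses. Kumagai, Kodama, and Kitagawa [3] introduced their submarking-reachability problem, in which final token counts are prescribed on some of the edges only. Comeau and Thulasiraman [1] reduced it to the feasibility of a dual transshipment problem and solved it in $O(mn)$ time for $m$ edges and $n$ vertices. They also showed that lower and upper capacities on the edges add no essential difficulty. The running time is that of a shortest-path computation and benefits from later progress on that subject [4].

In this paper we ask how far the treatment of capacities can be extended. We take the smallest further step: several edges store their tokens in one buffer, whose content must stay between $L$ and $U$. The outcome is as follows.

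| Bounds on the buffer | Submarking reachability |
|---|---|
| none, or $L=U$ | polynomial, by [1] |
| one bound, given in the input | NP-complete (Theorem 3) |
| any fixed pair with $3\le L<U$ | Ackermann-complete (Theorem 5) |

In particular, requiring one buffer to hold three or four tokens at all times restores the full difficulty of Petri nets. With one bound, the problem is in NP although the graph may be unbounded and the firing sequences exponentially long.

Bounds on sums of token counts are known as generalized mutual exclusion constraints [5], and each amounts to one additional place. The closest earlier work is that of Hujsa *et al.* [6], [7] on weighted marked graphs with shared places. For one shared place with equal output weights, and under further structural assumptions, they put liveness in co-NP and give conditions under which the state equation describes reachability. They show that their methods fail for two shared places. Their edges may be weighted, which our upper bound does not allow, but we need no assumption on liveness, boundedness, or the additional place. We know of no earlier determination of the complexity of reachability for one or for two additional places.

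When the graph is acyclic and each vertex fires once, the one-sided problem is sequencing to minimize maximum cumulative cost, which is NP-complete [8, SS7]. The new part of Theorem 3 is therefore membership in NP. We borrow an uncrossing argument from memory-constrained scheduling and graph layout [9]–[11], and the description of runs by a few repeated words from the theory of flat counter systems [12]. As for the lower bound, Hopcroft and Pansiot [13] encode a finite control in three places. In their encoding the token counts grow with the number of states, and the remaining places are still shared by many transitions. Neither is permitted here.

Sections II and III give the definitions. Sections IV and V treat the one-sided problem and Section VI the two-sided problem. Section VII restates the results for Petri nets.

## II. Preliminaries

A *marked graph* is a directed graph $G=(V,E)$ with an initial *marking* $M_0$, which puts a nonnegative number of tokens on each edge. We allow parallel edges, exclude self-loops, and write $n=|V|$. *Firing* a vertex removes a token from each entering edge and adds one to each leaving edge. If each vertex $v$ has fired $x(v)$ times, the marking is

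$$M_x(e)=M_0(e)+x(i)-x(j),\qquad e=(i,j). \tag{1}$$

The graph is *live* exactly when every directed circuit carries a token [2]. It is *safe* if no edge can ever hold two tokens. Both terms will refer to the graph without its buffer.

A *round* is a nonempty sequence of distinct vertices. A round that can be fired legally is an *elementary diakoptic firing* in the sense of [1]. A *block* is a sequence $\pi^\kappa$, where $\pi$ is a round and $\kappa\ge1$.

A *counter machine* has finitely many states, finitely many counters with nonnegative integer values, and rules $(p,o,q)$. Such a rule leads from state $p$ to state $q$ and performs the operation $o$. An operation is either $\mathrm{inc}_c$, which adds one to counter $c$, or $\mathrm{dec}_c$, which subtracts one and requires $c>0$. There are no tests for zero. These machines are vector addition systems with states, with the updates spelled out one unit at a time.

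*Theorem 1 ([14]–[17]):* It is Ackermann-hard to decide whether a counter machine can pass from a state $p_0$ to a state $p_f$, with all counters zero at the beginning and at the end. Reachability and submarking reachability in Petri nets are Ackermann-complete. ■

Completeness here is under primitive recursive reductions. An Ackermann-hard problem has no primitive recursive algorithm.

## III. Formulation of the Shared-Buffer Problem

A *buffer* consists of a nonnegative integer *size* $s(e)$ for the tokens on each edge, together with integer bounds $0\le L\le U$, where $U=\infty$ is allowed. The *load* of a marking is

$$\ell(M)=\sum_{e\in E}s(e)M(e).$$

If all sizes are 0 or 1, the load is the number $M(F)$ of tokens on a set $F$ of edges. An edge of size $h\ge1$ behaves exactly like $h$ equally marked parallel edges of size 1.

A marking is *feasible* if it is nonnegative and $L\le\ell(M)\le U$. We assume that $M_0$ is feasible, and call a firing sequence *legal* if every marking along it is feasible. Given final token counts on a set of *controlled* edges, the problem is to decide whether some legal sequence produces them. All numbers are written in binary. The problem is *one-sided* if $L=0$ or $U=\infty$.

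Individual capacities $L(e)\le M(e)\le U(e)$ can be absorbed as in [1, Sec. VII]. One subtracts $L(e)$ from the count on $e$ and adds a reverse edge of size 0 holding $U(e)-M(e)$ tokens. This changes the load by a constant, so our upper bounds cover such capacities too.

If $L=U$, a vertex whose firing changes the load can never fire, and the other vertices are unaffected by the buffer. Placing each vertex of the first kind on a token-free circuit gives an instance of the problem solved in [1].

In other cases there may be no unique nearest solution, on which the method of [1] rests. Take three disjoint edges of size 1 holding $1,1,0$ tokens, with $L=0$ and $U=2$, and ask for a token on the third edge. One of the first two edges must be emptied beforehand, and either will do.

## IV. Structure of the One-Sided Problem

Define the *slack* $f(x)$ to be $\ell(M_x)-L$ if $U=\infty$, and $U-\ell(M_x)$ otherwise. Then

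$$f(x)=f(0)+\sum_{v\in V}w_v\,x(v)$$

for some integers $w_v$. This is the only property of $f$ that our upper bounds use. We write $w(S)=\sum_{v\in S}w_v$, $1_S$ for the indicator vector of $S$, and $\mathbf 1=1_V$.

Let $\Lambda=\{x\in\mathbb Z^V: M_x\ge0\}$. By (1), this set is closed under addition of $\pm\mathbf 1$ and under the coordinatewise minimum $\wedge$ and maximum $\vee$. Moreover,

$$f(x\wedge y)+f(x\vee y)=f(x)+f(y). \tag{2}$$

Put $[x,y]=\{z\in\Lambda:x\le z\le y\}$. A *path* is a sequence $p_0,\dots,p_T$ in $\Lambda$ such that $f(p_t)\ge0$ for all $t$ and each $p_t-p_{t-1}$ is zero or a unit vector. We write $x\to y$ if there is a path from $x$ to $y$. The legal firing sequences correspond to the paths that start at $0$.

For $x\le y$, the *level sets* of $y-x$ are the nonempty sets

$$D_j=\{v:y(v)-x(v)\ge j\},\qquad j=1,2,\dots$$

They are nested, their indicator vectors sum to $y-x$, and $D_1$ is the support $\operatorname{supp}(y-x)$.

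Our first lemma is standard for difference constraints [18]. The second is the uncrossing argument mentioned in Section I.

*Lemma 1:* If $x\le y$ lie in $\Lambda$, then $x+\sum_{j\in J}1_{D_j}\in[x,y]$ for every set $J$ of indices.

*Proof:* For an edge $e=(u,v)$, the numbers $1_{D_j}(u)-1_{D_j}(v)$ are all nonnegative or all nonpositive. The resulting count on $e$ therefore lies between $M_x(e)$ and $M_y(e)$. ■

*Lemma 2:* Let $x\to y$ and $z\in[x,y]$.

i) If $z$ maximizes $f$ on $[x,z]$, then $z\to y$.

ii) If $z$ maximizes $f$ on $[z,y]$, then $x\to z$.

*Proof:* Let $(p_t)$ be a path from $x$ to $y$. In case i), $f(p_t\wedge z)\le f(z)$, so (2) gives $f(p_t\vee z)\ge f(p_t)$. Hence $(p_t\vee z)$ is a path from $z$ to $y$. In case ii), $(p_t\wedge z)$ is likewise a path from $x$ to $z$. ■

The next lemma assembles rounds into blocks.

*Lemma 3:* Let $x\le y$ lie in $\Lambda$, with $f(x)\ge0$. Suppose that every level set $D$ of $y-x$ satisfies $w(D)\ge0$ and $x\to x+1_D$. Then $x\to y$ by at most $|\operatorname{supp}(y-x)|$ blocks.

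*Proof:* For each distinct level set $D$, fix a round leading from $x$ to $x+1_D$. Fire the rounds of $D_1,D_2,\dots$ in this order. Equal level sets are consecutive, which gives the stated number of blocks.

To check legality, let $x'=x+\sum_{i<j}1_{D_i}$, and let $P$ be the vertex set of a prefix of the round of $D_j$. Then $f(x'+1_P)\ge f(x+1_P)\ge0$. By Lemma 1, both $x'$ and $x'+1_{D_j}$ lie in $\Lambda$. Consider the count on an edge at $x'+1_P$.

*Case 1:* Both ends are in $D_j$. Since $x'-x$ is constant on $D_j$, the count equals that at $x+1_P$.

*Case 2:* The head is not in $D_j$. The count is at least that at $x'$.

*Case 3:* Only the head is in $D_j$. The count is at least that at $x'+1_{D_j}$.

In every case it is nonnegative. ■

Two further facts control the number of blocks. The first is that slack, if it can be gained at all, can be gained in a single round.

*Lemma 4:* Suppose that $x\to y$ and that $x$ does not maximize $f$ on $[x,y]$. Then there is a point $z=x+1_S$ such that $x\to z\to y$, $f(z)>f(x)$, and $z$ maximizes $f$ on $[x,z]$.

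*Proof:* Call a point *improving* if its slack exceeds $f(x)$. On a path from $x$ to $y$, let $t$ be the first index for which $[x,p_t]$ contains an improving point, and let $v$ be the vertex fired in step $t$. By the choice of $t$, every improving point $q\in[x,p_t]$ satisfies

$$q(v)=p_t(v)>x(v). \tag{3}$$

Let $q^*$ maximize $f$ on $[x,p_t]$, and let $D_j$ be the level sets of $q^*-x$. Suppose that $w(D_j)>0$. By Lemma 1, $x+1_{D_j}$ is an improving point of $[x,p_t]$. So (3) gives $v\in D_j$ and $p_t(v)=x(v)+1$. Since $q^*\le p_t$, this forces $j=1$.

Thus $w(D_j)\le0$ for all $j\ge2$, and $z=x+1_{D_1}$ also maximizes $f$ on $[x,p_t]$. Lemma 2 ii), applied to $x\to p_t$, gives $x\to z$. Lemma 2 i), applied to $x\to y$, gives $z\to y$. ■

The second fact is that, at such a maximum, the past of a firing sequence supplies a legal order for further rounds on the vertices already used.

*Lemma 5:* Suppose that $x\to z$ and that $z$ maximizes $f$ on $[x,z]$. If $S\subseteq\operatorname{supp}(z-x)$, $z+1_S\in\Lambda$, and $w(S)\ge0$, then $z\to z+1_S$.

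*Proof:* We fire the vertices of $S$ in the order of their last firings on a path $(p_t)$ from $x$ to $z$. Let $R_t=\operatorname{supp}(z-p_t)$, and define

$$\begin{aligned}
q_t&=z+1_{S\setminus R_t}=(z+1_S)\wedge\bigl(z\vee(p_t+\mathbf 1)\bigr),\\
a_t&=p_t+1_{R_t}=z\wedge(p_t+\mathbf 1),\\
b_t&=z-1_{R_t\setminus S}=p_t\vee(z+1_S-\mathbf 1).
\end{aligned}$$

The right-hand sides show that all three points lie in $\Lambda$. The sequence $(q_t)$ runs from $z$ to $z+1_S$ in steps that are zero or unit vectors. Adding the three equations gives $q_t+a_t+b_t=2z+p_t+1_S$, and hence

$$f(q_t)=f(p_t)+w(S)+\bigl(f(z)-f(a_t)\bigr)+\bigl(f(z)-f(b_t)\bigr).$$

Since $a_t,b_t\in[x,z]$, all four terms are nonnegative. So $(q_t)$ is a path. ■

## V. A Solution to the One-Sided Problem

### 5.1. The Number of Blocks

We first climb to a point of maximum slack, enlarging the set of fired vertices at every stage.

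*Lemma 6:* If $x\to y$, there is a point $z$ such that $x\to z$ by at most $n(n+3)/2$ blocks, $z\to y$, and $z$ maximizes $f$ on $[z,y]$.

*Proof:* For $W\subseteq V$, let

$$I(W)=\{q\in[x,y]:\operatorname{supp}(q-x)\subseteq W\}.$$

We maintain a point $z$ such that $x\to z\to y$ and $z$ maximizes $f$ on $I(W)$, where $W=\operatorname{supp}(z-x)$. Initially $z=x$. We stop as soon as $z$ maximizes $f$ on $[z,y]$.

If it does not, Lemma 4 provides $z'=z+1_S$ with $z\to z'\to y$ and $f(z')>f(z)$, such that $z'$ maximizes $f$ on $[z,z']$. By the maximality of $z$, the set $W'=W\cup S$ is strictly larger than $W$. For $q\in[x,z']$ we have $f(q\wedge z)\le f(z)$, so (2) gives

$$f(q)\le f(q\vee z)\le f(z').$$

Thus $z'$ maximizes $f$ on $[x,z']$.

Let $z''$ maximize $f$ on $I(W')$. Since $f(z''\wedge z')\le f(z')$, the point $z''\vee z'$ is also a maximizer. We may therefore assume that $z''\ge z'$.

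Let $D$ be a level set of $z''-z'$. By Lemma 1, $z'+1_D\in\Lambda$ and $z''-1_D\in I(W')$. The latter implies $w(D)\ge0$. Also $D\subseteq W'=\operatorname{supp}(z'-x)$, so Lemma 5 gives $z'\to z'+1_D$. By Lemma 3, $z'\to z''$ by at most $|W'|$ blocks. Finally, $z''$ maximizes $f$ on $[z',z'']$, so $z''\to y$ by Lemma 2 i).

We replace $z$ by $z''$, having used at most $1+|W'|$ blocks. Since $W$ grows at every stage, the total is at most $\sum_{i=1}^n(1+i)=n(n+3)/2$. ■

*Theorem 2 (Block Theorem):* In the one-sided problem, every legal firing sequence can be rearranged into a legal sequence of at most $n(n+4)$ blocks.

*Proof:* Let $0\to y$, and take $z$ from Lemma 6.

Reversing all edges of $G$ replaces $\Lambda$ by $-\Lambda$. With the slack function $q\mapsto f(-q)$, the paths of the reversed graph are the paths of $G$, negated and read backwards. A block read backwards is again a block. We may thus apply Lemma 6 backwards to $z\to y$. This gives a point $z^*$ such that $z\to z^*$, $z^*\to y$ by at most $n(n+3)/2$ blocks, and $z^*$ maximizes $f$ on $[z,z^*]$.

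The point $z$ maximizes $f$ on $[z,z^*]$ as well. By Lemma 1, every level set $D_j$ of $z^*-z$ has $w(D_j)\le0$. These numbers sum to $f(z^*)-f(z)=0$, so all of them vanish. Hence $z+1_{D_j}$ maximizes $f$ on $[z,z^*]$, and $z\to z+1_{D_j}$ by Lemma 2 ii). Lemma 3 joins $z$ to $z^*$ by at most $n$ blocks. The three parts have at most $n(n+3)+n$ blocks together. ■

### 5.2. Complexity

*Theorem 3:* The one-sided problem is NP-complete. For either kind of bound, it is NP-hard already for live safe graphs with sizes 0 and 1 and one controlled edge.

*Proof:* *Membership:* By Theorem 2, it suffices to guess rounds $\pi_1,\dots,\pi_r$ with $r\le n(n+4)$, and to ask for exponents $\kappa_j\ge1$ such that $\pi_1^{\kappa_1}\cdots\pi_r^{\kappa_r}$ is legal and produces the submarking.

The marking after a given prefix of the $i$th copy of $\pi_j$ is an affine function of $i,\kappa_1,\dots,\kappa_{j-1}$. Feasibility for $i=1$ and $i=\kappa_j$ therefore implies feasibility for all $i$ in between. Together with the equations for the controlled edges, this is a linear system of polynomial size in the exponents. Integer solvability of such a system is in NP [19].

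*Hardness:* We recall why cumulative-cost sequencing is hard. Given an undirected graph $H$ and an integer $k\ge0$, it is NP-complete to decide whether the vertices can be ordered so that at most $k$ edges leave each initial segment [8, GT44]. Let $\Delta$ be the maximum degree. For each vertex $u$, create a task $u$ of cost $\Delta$, which precedes a task of cost $\deg u-\Delta$. For each edge, create a task of cost $-2$, preceded by the tasks of its two ends.

Just before task $u$, the cumulative cost is at least the number of edges leaving the set of earlier vertices. Equality holds if all available tasks of nonpositive cost have been done. So the required ordering exists if and only if all tasks can be done with the cumulative cost never above $k+\Delta$.

Take as vertices the tasks and three further vertices $a,b,b'$. For each task $t$ of cost $c$, add an edge $(a,t)$ of size $\max(0,-c)$ and an edge $(t,b)$ of size $\max(0,c)$. Add the precedence edges and the edges $(b,b')$ and $(b',a)$, all of size 0. The only token is on $(b',a)$, and we ask for a token on $(b,b')$. This graph is live and safe.

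Before $b$ first fires, $a$ fires once and then every task fires once, changing the load by its cost. Let $N$ be the load just after $a$ fires. The bounds $L=0$ and $U=N+k+\Delta$ complete the reduction, and parallel edges reduce the sizes to 0 and 1.

For a lower bound in place of the upper one, give each edge $e$ of size 1 a reverse edge with $1-M_0(e)$ tokens, and transfer the size to it. By safety, the new edges never prevent a firing. The load $M(F)$ becomes $|F|-M(F)$. ■

### 5.3. An Example Requiring Quadratically Many Blocks

Without a buffer we may take $w=0$, and Lemmas 2 and 3 show that $n$ blocks suffice. The increase to order $n^2$ in Theorem 2 is unavoidable.

*Theorem 4:* For every $k\ge1$, there is a one-sided instance on $3k+1$ vertices whose submarking is reachable, but not by fewer than $k^2$ blocks. Its numbers have length polynomial in $k$.

*Proof:* Put $d=k^2$, $\rho=2d\cdot d!+1$, and $N=\rho^{d+1}$. For $1\le i,j\le k$, let

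$$K_{ij}=\rho^{(j-1)k+i},\qquad C_j=\sum_iK_{ij}.$$

The vertices are $a$, $u_i$, $g_j$, and $h_j$. The edges are as follows.

| Edge | Size | Initial tokens |
|---|---|---|
| $(a,u_i)$ | $1$ | $N$ |
| $(g_j,h_j)$ | $C_j$ | $0$ |
| $(h_j,u_i)$ | $0$ | $K_{ij}$ |

Let $L=0$ and $U=kN$, and require all edges $(a,u_i)$ to be emptied. The slack is

$$f(x)=\sum_ix(u_i)-k\,x(a)-\sum_jC_j\bigl(x(g_j)-x(h_j)\bigr).$$

The submarking is reachable. For $j=1,\dots,k$ in turn, raise the firing count of each $u_i$ to $K_{ij}$ and fire $(g_jh_j)^N$. Then raise the count of each $u_i$ to $N$.

Any solution fires $u_i$ at least $N>K_{ij}$ times, so it fires every $h_j$ and hence every $g_j$. Just after the first firing of $g_j$, we have $x(h_j)=0$ and thus $x(u_i)\le K_{ij}$. On the other hand, $f(x)\ge0$ gives $\sum_ix(u_i)\ge C_j$. So $x(u_i)=K_{ij}$ for every $i$ at that moment.

Suppose that the solution has $r<d$ blocks, with exponent vector $\kappa$. The first firing of $g_j$ occurs in the first round of some block. Each $K_{ij}$ is therefore a sum of some of the exponents, plus 0 or 1. In vector form,

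$$K=B\kappa+\delta,$$

where the $d\times r$ matrix $B$ and the vector $\delta$ have entries 0 and 1. By Cramer's rule, there is a nonzero integer vector $\lambda$ with $\lambda^tB=0$ whose entries have absolute value at most $d!$. Then $|\lambda^tK|=|\lambda^t\delta|\le d\cdot d!$. But if $\rho^\tau$ is the largest entry of $K$ with a nonzero coefficient in $\lambda$, then

$$|\lambda^tK|\ge\rho^{\tau-1}(\rho-d\cdot d!)>d\cdot d!,$$

a contradiction. ■

## VI. The Two-Sided Problem

Fix integers $3\le L<U$. We use the two bounds to make disjoint circuits pass control to one another. A circuit can release the buffer only if another fills it at the same time, and the two can do so only if their sequences of sizes match.

### 6.1. Relays

For an integer *label* $a\ge0$, define the sequence

$$\mathrm{Up}(a)=0,1,\dots,U-1,\ (U-2,\dots,2,1,2,\dots,U-1)^a,\ U,$$

in which consecutive terms differ by one. Obtain $\mathrm{Down}(a)$ by replacing each term $h$ with $U-h$. For example, when $U=4$,

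$$\mathrm{Up}(1)=0,1,2,3,2,1,2,3,4,\qquad \mathrm{Down}(1)=4,3,2,1,2,3,2,1,0.$$

Note that $\mathrm{Up}(a)$ has exactly $a$ steps from 2 to 1, and $\mathrm{Down}(a)$ has exactly $a$ steps from 1 to 2.

The *excursion* $\langle a,b\rangle$ is $\mathrm{Up}(a)$ followed by $\mathrm{Down}(b)$, with the term $U$ shared. A *relay* is a directed circuit with one token whose edge sizes spell a cyclic list of excursions, consecutive excursions sharing their term 0. Its *height* is the size of the edge that carries the token. A *summit* is a vertex whose firing raises the height to $U$.

At height 0, a relay *waits for* $a$ if its next excursion is $\langle a,\cdot\rangle$. At height $U$, it *offers* $b$ if its current excursion is $\langle\cdot,b\rangle$.

Our graphs consist of vertex-disjoint relays and some edges of size 0 between summits, which we call *links*. The load is the sum of the heights. In particular, when one relay has height $U$ in a feasible marking, all others have height 0.

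*Lemma 7:* Consider a feasible marking in which relay $X$ offers $b$.

i) Suppose that a legal sequence from this marking ends with its first firing of a summit, and that this summit belongs to relay $Y$. Then $Y\ne X$, and $Y$ was waiting for $b$. The sequence takes $X$ through $\mathrm{Down}(b)$ and $Y$ through $\mathrm{Up}(b)$, and moves no other relay.

ii) Such a sequence exists for every relay $Y\ne X$ that waits for $b$, provided that each link entering its next summit holds a token.

*Proof:* i) At the end, every relay other than $Y$ has height 0. A relay that leaves height 0 must fire a summit before returning to it. Hence no relay other than $X$ and $Y$ moves. If $Y=X$, then $X$ passes through height 0 on its way to the summit, and the load is then $0<L$. So $Y\ne X$. It follows that $X$ traverses exactly $\mathrm{Down}(b)$ and $Y$ exactly $\mathrm{Up}(a)$, where $a$ is the label for which $Y$ was waiting.

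During $b$ disjoint time intervals, $X$ climbs from 1 to $U-1$. The height of $Y$ is at least $L-1\ge2$ at the start of each interval, and at most 1 at its end. So $Y$ steps from 2 to 1 in each of them, and $b\le a$.

During $a$ disjoint time intervals, $Y$ falls from $U-1$ to 1. The height of $X$ is at most 1 at the start of each, and at least 2 at its end. So $X$ steps from 1 to 2 in each of them, and $a\le b$.

ii) Advance $X$ and $Y$ in pairs of steps, one step each. In every pair one relay descends and the other ascends. Let the descending one move first. The load then alternates between $U$ and $U-1\ge L$. Only the last firing, that of the summit of $Y$, involves a link. ■

### 6.2. Simulation of a Counter Machine

Consider a counter machine with initial state $p_0$ and given initial counter values, in which no rule leads from a state to itself. Assign distinct labels $0,1,2,\dots$ to the states, the operations, and two further symbols, $\mathit{start}$ and $\mathit{ack}$. Construct:

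- for each rule $(p,o,q)$, a relay $\langle p,o\rangle\langle \mathit{ack},q\rangle$, initially waiting for $p$;
- for each operation $o$, a relay $\langle o,\mathit{ack}\rangle$, initially waiting for $o$;
- one relay $\langle \mathit{start},p_0\rangle$, initially offering $p_0$;
- for each counter $c$, a link $e_c$ from the summit of relay $\mathrm{inc}_c$ to the summit of relay $\mathrm{dec}_c$, holding the initial value of $c$.

The initial load is $U$. No link lies on a directed circuit, so the graph is live.

*Lemma 8:* A legal sequence can empty $e_c$ if and only if the machine can bring counter $c$ to zero.

*Proof:* Call a relay *at rest* if it waits for the first label in its description above. Say that a marking *represents* a configuration with state $p$ if one relay offers $p$, all others are at rest, and the links hold the counter values. The initial marking represents the initial configuration. A relay that offers a state is in its last excursion, so it comes to rest after its descent.

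Start from a representing marking. By Lemma 7 i), the next three summit firings, as far as they occur, must be the following.

1. The first summit of the relay of some rule $(p,o,q)$. This relay then offers $o$.
2. The summit of relay $o$. This performs $o$ on the corresponding link, which for a decrement requires a token. Relay $o$ then offers $\mathit{ack}$.
3. The second summit of the same rule relay, since no other relay waits for $\mathit{ack}$.

The resulting marking represents the configuration obtained by applying the rule. The links change only in the second of these firings. Hence their contents are always the counter values of a reachable configuration.

Conversely, Lemma 7 ii) allows any applicable rule $(p,o,q)$ to be carried out in this way. Its relay differs from the one offering $p$, because $q\ne p$. ■

*Theorem 5 (Two-Sided Theorem):* For every fixed pair of integers $3\le L<U$, submarking reachability under the constraint $L\le M(F)\le U$ is Ackermann-complete. Hardness holds even if the graph is live, no edge starts with more than one token, every firing changes $M(F)$ by exactly one, and the only requirement is to empty one given edge.

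*Proof:* The system is a Petri net with one place for each edge and two further places holding $M(F)-L$ and $U-M(F)$ tokens. Theorem 1 gives the upper bound.

For hardness, take a machine as in Theorem 1. Following Hack [14], we collect the final conditions in one new counter $c_0$, with initial value 1. Replace each rule that performs $\mathrm{inc}_c$ by two rules performing $\mathrm{inc}_{c_0}$ and then $\mathrm{inc}_c$. Replace each rule that performs $\mathrm{dec}_c$ by two rules performing $\mathrm{dec}_c$ and then $\mathrm{dec}_{c_0}$. Use a new intermediate state each time. Finally, add a rule $(p_f,\mathrm{dec}_{c_0},p_*)$, where $p_*$ is a new state with no outgoing rule.

Outside $p_*$, the value of $c_0$ is at least one plus the sum of the other counters, with equality in the original states. So $c_0$ can become zero if and only if the original machine reaches $p_f$ with all counters zero. No rule leads from a state to itself. Apply Lemma 8, and replace each edge of size $h\ge1$ by $h$ parallel edges, which together form $F$. ■

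*Corollary 5.1:* In the positive instances of this construction, the length of a shortest solution is not bounded by any primitive recursive function of $n$.

*Proof:* Otherwise, exhaustive search would be a primitive recursive algorithm for an Ackermann-hard problem. ■

The second bound also raises the complexity when the graph is safe and the buffer contains every edge.

*Corollary 5.2:* For live safe marked graphs, submarking reachability under the constraint $K\le M(E)\le K+1$, with $K$ part of the input, is PSPACE-complete.

*Proof:* A marking takes $|E|$ bits, so nondeterministic search needs only polynomial space.

Acceptance by a linear bounded automaton is PSPACE-complete [8]. Simulate the automaton by a counter machine that keeps the state and the head position in its own state. It has one counter for each pair of a cell and a symbol, with value 1 if the cell holds the symbol and 0 otherwise. A move decrements the counter of the symbol read and then, through a new intermediate state, increments that of the symbol written. One further counter starts at 1 and is decremented on acceptance, by a rule that enters a new state. No counter ever exceeds 1.

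Apply Lemma 8 with $L=3$ and $U=4$. Give each link $e_c$ a reverse edge with $1-M_0(e_c)$ tokens. These edges never prevent a legal firing. Replace each relay edge of size $h$ by $h+1$ parallel edges. Every directed circuit carries a token, and every edge lies on a circuit with exactly one token, so the graph is live and safe. The total $M(E)$ is the former load plus the number of relays and counters. ■

## VII. Shared Buffers and Petri Nets

Call a place of a Petri net *exceptional* unless it has exactly one input transition and one output transition, both joined to it by arcs of weight one. Nets without exceptional places are marked graphs.

*Theorem 6:* Reachability and submarking reachability are NP-complete for Petri nets with at most one exceptional place, whose arc weights may be arbitrary and are written in binary. With two exceptional places they are Ackermann-complete, even if all arc weights are one and the two places always hold a single token between them.

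*Proof:* Suppose that there is one exceptional place. Split each transition $t$ into a vertex $t^-$ that consumes its inputs and a vertex $t^+$ that produces its outputs. Add an edge $(t^-,t^+)$, empty initially and required to be empty at the end. Moving each firing of $t^+$ forward to the matching firing of $t^-$ only makes tokens available earlier, so the answer is unchanged.

We now have a marked graph without self-loops. The content of the exceptional place is an affine function $f$ of the firing counts, subject only to $f\ge0$. The proofs of Theorem 2 and of membership in Theorem 3 apply to any such function. A prescribed final value of $f$ is one more linear equation. NP-hardness follows from Theorem 3, with a place holding the slack.

For two exceptional places, use Theorem 5 with $L=3$ and $U=4$, and places holding $M(F)-3$ and $4-M(F)$. Every firing moves the single token from one of them to the other.

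In both hardness constructions, the first marking that meets the requirement is known in advance. In Theorem 3, its only token on an edge is on $(b,b')$. In Theorem 5, all links are empty, relay $\mathrm{dec}_{c_0}$ has height $U$, the relay of the final rule waits for $\mathit{ack}$, and all other relays are at rest. Hardness therefore holds for full markings too. ■

## VIII. Summary and Conclusion

Lower and upper capacities on individual edges can be handled by one network program [1]. We have shown that this does not extend to even a single shared buffer. With one bound, diakoptic firings still describe all reachable markings: $\Theta(n^2)$ blocks are necessary and sufficient in the worst case, and the problem is NP-complete. With two fixed bounds $3\le L<U$, the problem is Ackermann-complete, so no primitive recursive algorithm solves it.

Lemma 7 uses $L\ge3$, and we have not classified the fixed pairs $L<U$ with $L=1$ or $L=2$. The NP-hardness in Theorem 3 likewise uses a bound that is part of the input.
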